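\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hP}{\widehat P}
\newcommand{\hW}{\widehat W}
\newcommand{\Sl}{\mathcal S_\lambda}

\begin{document}

\title{The Sample Complexity of Certified\\Early Termination with Monotone Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph search for nearest neighbors can be ended early by a rule that watches a learned score, at some risk of a wrong answer.
Zhang, Li, Zheng and Sun calibrate a monotone rule of this kind and certify its cost against the best monotone rule at the same risk level.
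Their certificate is valid, but nothing guarantees that the certified gap is small.
We determine, up to a constant factor, how many labeled queries a small gap requires.
From
\[
O\Big(\frac{\ln(1/\eps)\ln^{3/2}(1/\gamma)+\ln(1/\delta)}{\eps\gamma^2}\Big)
\]
queries, a polynomial-time procedure returns a rule of risk at most $\eps$ and certifies, with confidence $1-\delta$, that it costs at most $1+\gamma$ times the class optimum at risk $(1-\gamma)\eps$.
The same run covers every larger risk level.
The bound holds for every query distribution, and it does not depend on the number of checkpoints, the resolution of the score or the search horizon.
We prove a matching lower bound, in all three parameters, for every procedure that returns a monotone rule.
We also show that the earlier procedure can need a number of queries proportional to the number of score buckets.
The main step uses a maximum flow to reduce the sampling error of near-optimal rules to the up-right matching problem in the plane.
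\end{abstract}

\section{Introduction}
A graph index answers a nearest-neighbor query by visiting items one at a time.
At some moment the search has seen the whole exact answer, but it cannot observe that moment.
A stopping rule therefore trades its \emph{cost}, the expected number of visits, against its \emph{risk}, the probability of a wrong answer.
Zhang et al.~\cite{zhang2026} study rules that act at $J$ checkpoints within a horizon of $H$ visits.
The rules are monotone in the checkpoint, in a score with $B$ buckets and in a flag that marks a full answer.
Write $\OPT(\eps)$ for the least cost of such a rule with risk at most $\eps$.
Their main result, Theorem~4 with Corollary~1, gives a calibrated rule, an upper confidence bound $U$ on its cost, and a lower confidence bound $L(\eps)$ on $\OPT(\eps)$.

A ratio $U/L$ close to one tells an operator that further tuning within the class is pointless.
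The result of~\cite{zhang2026} guarantees that this ratio is a correct bound.
As its authors note, it says nothing in advance about how large the ratio will be, and their deterministic candidates may leave a gap even with unlimited data.
It is thus open how many queries must be labeled, and whether a finer interface or a longer horizon must be paid for with more of them.

Three difficulties stand in the way.
First, the failure events of monotone rules have VC dimension of order $\min(J,B)$, so empirical risks do not converge uniformly at any rate free of the resolution.
Second, we want an error relative to $\OPT(\eps)$, which can be far below $H$, whereas concentration bounds for the cost involve its range.
Third, the Lagrange multiplier that belongs to a risk level is unknown and can lie anywhere in a range that grows with $H$.

Existing guarantees depend on these quantities.
The lower bound of~\cite{zhang2026} subtracts a term proportional to $H/n$, where $n$ is the sample size.
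Wu and Rus~\cite{wurus2026} have since bounded the size of a certificate in advance, for a finite class of stopping policies under related constraints.
Applied to monotone rules, their uniform-convergence argument promises a relative gap $\gamma$ only once $n$ is at least of order $(H/\OPT(\eps))^2\min(J,B)/(\eps\gamma)^2$.

Our approach uses the fact that cost accrues gradually with time, so that it cannot concentrate on a curve in the plane of time and score.
Risk can concentrate there, and we split it into two parts by a maximum flow.
One part is matched to cost and inherits its spread.
Its sampling error is a planar discrepancy of order $n^{-1/2}\ln^{3/4}n$.
The other part is bounded by the suboptimality of the rule, and a slight delay of the stopping time keeps the fit from exploiting it.
A separate argument shows that near-optimal rules have small second moments, which removes $H$.

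The paper makes three contributions.
\begin{itemize}
\item We give a certificate that is valid for every sample size and at all risk levels simultaneously. With the number of queries stated in the abstract, it satisfies $U(\eps')\le(1+\gamma)L((1-\gamma)\eps')$ for all $\eps'\ge\eps$ (Theorem~\ref{thm:main}). If halving the risk raises the optimum by a bounded factor, then $U(\eps)/L(\eps)=1+O(\gamma)$ (Corollary~\ref{cor:ratio}).
\item We show that this number of queries is necessary, including both logarithmic factors, even to find such a monotone rule without certifying it (Theorem~\ref{thm:necessary}).
\item We show that CaST, the procedure of~\cite{zhang2026}, has no such guarantee. It can be arbitrarily far from optimal until it is given $\Omega(B/\eps)$ queries (Proposition~\ref{prop:cast}).
\end{itemize}
The results are theoretical.
The constants depend on the degree of the graph and on the start and growth ratio of the checkpoint grid.
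We have not optimized them, and we claim no numerical improvement on the benchmarks of~\cite{zhang2026}.

\section{Related Work}
\paragraph{Early termination with guarantees}
LAET~\cite{li2020} and DARTH~\cite{chatzakis2025} learn when to end a vector search, and Learn-then-Test~\cite{angelopoulos2025} calibrates the risk of a parameterized rule.
The model we study is due to Zhang et al.~\cite{zhang2026}.
So are the staircase form of its rules, the dynamic program that minimizes a Lagrangian over them, and the use of weak duality to cover all risk levels.
Their Proposition~2 gives a lower bound of order $\sqrt{\ln(1/\delta)/n}$ on the excess cost from two checkpoints, and we reuse that construction for the term in $\delta$.

\paragraph{Certificates of optimality}
Mak et al.~\cite{mak1999} and Guigues et al.~\cite{guigues2017} turn the optimum on a sample into a confidence bound on the population optimum.
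M\"uller et al.~\cite{muller2025} establish limits of distribution-free bounds of this kind by treating a large sample as the population, a device we borrow in Theorem~\ref{thm:necessary}.
Wu and Rus~\cite{wurus2026} compare a stopping policy with all history-dependent policies.
With continuous observations, they show that a valid bound must allow for clairvoyance.
When a summary with $m$ values is sufficient, they show that learning takes $\Theta(m)$ samples and bounding the optimum takes $\Theta(m/\log m)$, at fixed accuracy and a fixed number of stages.
Our benchmark is the smaller monotone class, for which we need no sufficiency assumption and obtain no dependence on $m$.

\paragraph{Learning constrained rules and stopping rules}
Known rates for Neyman-Pearson classification~\cite{rigollet2011,kalan2024} and for policy search in stopping problems~\cite{goel2017} grow with the size or dimension of the class.
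For a fixed multiplier, our objective resembles ski rental with a predictive feature, which Anand et al.~\cite{anand2020} study with multiplicative guarantees.
Comparing an optimal rule with an earlier cutoff to bound its tail is familiar in ski rental, see for example~\cite{cui2026}.
Lemma~\ref{lem:moment} applies that comparison to staircases.

\paragraph{Matching and empirical processes}
The exponent $3/4$ comes from the up-right matching theorem of Shor~\cite{shor1986}, Leighton and Shor~\cite{leighton1989}, and Rhee and Talagrand~\cite{rhee1988}.
That theorem concerns uniform points, and our task is to reduce an arbitrary query distribution to it.
We also use the relation between closure problems and minimum cuts~\cite{picard1976}, symmetrization with an offset~\cite{liang2015}, and localization~\cite{bartlett2005}.

\section{Problem Formulation}
\subsection{Checkpoints and workloads}
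Fix integers $1\le t_0<\dots<t_{J-1}$, $\Delta\ge0$ and $B\ge1$, and put $H=t_{J-1}+\Delta$.
Checkpoint $j$ occurs once the search has made $t_j$ visits or has ended.
The search can overshoot $t_j$ by at most the degree $\Delta$ of the graph.
A \emph{labeled query} lists, for each $j$, the number of visits $c_j$, the bucket $b_j\in\{0,\dots,B-1\}$ of the smallest score so far, and a flag $a_j\in\{0,1\}$.
It also has a completion time $X\le\infty$, and stopping at $j$ \emph{fails} if $c_j<X$.
We use only the following properties, all of which hold in the model of~\cite{zhang2026}:
\begin{equation}\label{eq:model}
1\le c_0\le\dots\le c_{J-1},\qquad c_j\le t_j+\Delta,\qquad c_j<t_j\Rightarrow c_{J-1}=c_j,\qquad b_{j+1}\le b_j,\qquad a_{j+1}\ge a_j .
\end{equation}
A \emph{workload} is any distribution $P$ of labeled queries that satisfy~\eqref{eq:model}.
In particular, the empirical distribution $\hP$ of a sample is a workload.
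We write $Ph$ for the mean of $h$ under $P$.

Our constants depend on the single number
\[
\omega=\max\Big\{2,\ t_0+\Delta,\ \max_j\frac{t_{j+1}+\Delta}{t_j}\Big\}.
\]
The grid of~\cite{zhang2026} has $\omega=128$, and refining it or continuing it geometrically leaves $\omega$ unchanged.
The symbols $O(\cdot)$ and $\lesssim$ hide factors that depend only on $\omega$.
By~\eqref{eq:model}, the indicator $I_j=\one\{c_j\ge t_j\}$ is nonincreasing in $j$, and
\begin{equation}\label{eq:clock}
c_{j'}-c_j\le\omega\,(t_{j'}-t_j)\,I_j\qquad\text{for }j\le j'.
\end{equation}

\subsection{Monotone rules}
A \emph{cell} is a triple $(j,b,a)$ with $j<J-1$.
Write $(j,b,a)\preceq(j',b',a')$ if $j\le j'$, $b\ge b'$ and $a\le a'$.
A \emph{staircase} is an up-set $S$ of cells, and $S^c$ denotes the remaining cells.
Equivalently, $S=\{(j,b,a):b\le\beta_j(a)\}$ for thresholds $\beta_j(a)\in\{-1,\dots,B-1\}$ that are nondecreasing in $j$ and in $a$.
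We put $\beta_{-1}\equiv-1$ and $\beta_{J-1}\equiv B-1$.
The staircase stops at the first checkpoint $T$ with $b_T\le\beta_T(a_T)$.
Every query moves upward in $\preceq$, so $T\le j$ if and only if $b_j\le\beta_j(a_j)$.

A \emph{rule} is a mixture of staircases, with the staircase drawn independently of the query.
By Theorem~1 of~\cite{zhang2026}, this is the monotone class of that paper.
The cost $C(f)=\E c_T$ and the risk $R(f)=\Pr(c_T<X)$ are affine in the mixture.
Hence
\[
\OPT(\eps)=\min\{C(f):R(f)\le\eps\},\qquad\min\emptyset=\infty,
\]
is convex and nonincreasing, and it is at most $H$ whenever it is finite.
For a multiplier $\lambda>0$, define
\[
W(f)=C(f)+\lambda R(f),\qquad g=g(\lambda)=\min_fW(f),\qquad\ex(f)=W(f)-g .
\]
A staircase attains the minimum, and weak duality gives $\OPT(\eps)\ge g(\lambda)-\lambda\eps$.
Let $Y_f$ be the value of $c_T+\lambda\one\{c_T<X\}$ on one query, averaged over the mixture, so that $W(f)=PY_f$.
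We write $\hW$ and $\hat g$ for $W$ and $g$ under $\hP$.

\subsection{Certificates and sample size}
The optimum can rise steeply as the risk level falls.
To obtain a statement for all workloads, we allow a relative slack in both coordinates, as is usual for approximate Pareto curves~\cite{papadimitriou2000}.

\begin{definition}[Certificate]
A \emph{certificate} consists of functions $L,U:[0,1]\to[0,\infty]$ and a rule $\hat f_\eps$ for each $\eps$ with $U(\eps)<\infty$.
It is \emph{valid} if $L(\eps)\le\OPT(\eps)$ for all $\eps$, and each of its rules has $R(\hat f_\eps)\le\eps$ and $C(\hat f_\eps)\le U(\eps)$.
It is \emph{$\gamma$-tight above $\eps_0$} if
\[
U(\eps)\le(1+\gamma)\,L\big((1-\gamma)\eps\big)\qquad\text{for all }\eps\in[\eps_0,1].
\]
\end{definition}

The slack affects only the benchmark, and the returned rule meets its risk level in full.
The sample size that we show to be necessary and sufficient is
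\[
n^\star(\eps_0,\gamma,\delta)=\frac{\ln(1/\eps_0)\ln^{3/2}(1/\gamma)+\ln(1/\delta)}{\eps_0\gamma^2}.
\]
Throughout, $\eps_0\in(0,1/2]$ is the smallest risk level of interest and $\eta\in(0,1/2]$ is an internal accuracy.
We abbreviate
\[
K=\ln(1/\eps_0),\qquad\Lambda=1+\lambda,\qquad\tau=\omega\Lambda/\eta,\qquad G=G(\lambda)=g(\lambda)+\lambda\eps_0 .
\]
Since $g\ge1$, we have $G\ge\max(1,\Lambda\eps_0)$.

\subsection{Probabilistic tools}
We use four published results.
In the first three, $\hP$ is the empirical distribution of $n$ independent draws from $P$, and $x>0$.

\emph{Bernstein's inequality}~\cite{boucheron2013}.
If $0\le h\le b$, then $\hP h\le Ph+\sqrt{2xPh^2/n}+bx/(3n)$ with probability at least $1-e^{-x}$.

\emph{Bousquet's inequality}~\cite{bousquet2002}, in a weakened form.
Let $Z=\sup_h\hP h$ over a separable class with $Ph=0$, $|h|\le b$ and $Ph^2\le v$.
Then $Z\le2\E Z+\sqrt{2vx/n}+2bx/n$ with probability at least $1-e^{-x}$.

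\emph{The empirical Bernstein bound}~\cite{maurer2009}.
If $0\le h\le b$, $n\ge2$ and $\hat v$ is the unbiased sample variance of $h$, then with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:eb}
Ph\le\hP h+\sqrt{2\hat vx/n}+\frac{7bx}{3(n-1)} .
\end{equation}

\emph{Up-right matching}~\cite{shor1986,leighton1989,rhee1988}.
Let $\zeta_1,\dots,\zeta_r$ be independent uniform points of the unit square.
Here and below, the $\sigma_i$ are independent uniform signs.
With $D$ ranging over the lower sets of the square in the coordinatewise order,
\begin{equation}\label{eq:shor}
\Phi(r)=\E\sup_D\sum_{i\le r}\sigma_i\one\{\zeta_i\in D\}=\Theta\big(\sqrt r\,\ln^{3/4}r\big)\qquad(r\ge2).
\end{equation}
The result is usually stated for the number of points that a maximum up-right matching between the two signs leaves unmatched.
By the deficiency form of Hall's theorem, that number has mean $2\Phi(r)$.

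\section{The Structure of Near-Optimal Stopping}
This section fixes a workload and a multiplier, and uses no sample.
It bounds the second moment of a near-optimal rule, finds such a rule in a small class, and separates the risk into two parts.

\subsection{Second moments}
To \emph{cap} a rule at $j$ is to replace $T$ by $\min(T,j)$, which gives another rule.
The cap adds a failure only if $c_T>c_j$, and then $c_T>t_j$ by~\eqref{eq:model}.
It therefore raises the risk by at most $\Pr(c_T>t_j)$.
A near-optimal rule cannot gain much from any cap, and this limits its tail.

\begin{lemma}[Second moment]\label{lem:moment}
If a rule $f$ always has $c_T\le s$, then
\[
\E c_T^2\le2\omega\Lambda\,C(f)+2s\ex(f),\qquad PY_f^2\le4\omega\Lambda\,W(f)+4s\ex(f).
\]
\end{lemma}
\begin{proof}
The rule capped at $j$ has value at least $g$, so $\E(c_T-c_j)_+\le\lambda\Pr(c_T>t_j)+\ex(f)$.
For $t\ge\omega$, take the last $j$ with $t_j+\Delta\le t$.
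If $j=J-1$, then $c_T\le t$.
Otherwise $c_j\le t<t_{j+1}+\Delta\le\omega t_j$.
In both cases
\[
\E(c_T-t)_+\le\lambda\Pr(c_T>t/\omega)+\ex(f).
\]
For $t<\omega$ the left side is at most $C(f)$.
Integrating over $[0,s]$ gives $\frac12\E c_T^2\le\omega C(f)+\omega\lambda C(f)+s\ex(f)$.
The second claim follows from $PY_f^2\le2\E c_T^2+2\lambda^2R(f)$.
\end{proof}

For $s\ge\Lambda$, let $j(s)$ be the first checkpoint with $t_j\ge s$, or $J-1$ if there is none.
The definition of $\omega$ gives $t_{j(s)}+\Delta\le\omega s$.
Fix an optimal staircase $S^\star$, and let $S^\star_s$ be its cap at $j(s)$.
By Markov's inequality and Lemma~\ref{lem:moment} for $S^\star$, the staircase $S^\star_s$ satisfies
\begin{equation}\label{eq:cap}
c_T\le\omega s,\qquad\E c_T\le C(S^\star),\qquad R(S^\star_s)\le R(S^\star)+C(S^\star)/s,\qquad\E c_T^2\le2\omega\Lambda g .
\end{equation}

\subsection{Thinned staircases}
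Minimizing $\hW$ over all staircases can overfit badly, as Proposition~\ref{prop:cast} will show.
We let the thresholds change only at a few checkpoints.
Put $j_\lambda=j(\Lambda/\eta)$ and
\[
\psi(t)=\ln\frac{t+\Lambda}{t+\Lambda\eps_0}\in(0,K).
\]
Group the checkpoints $j\le j_\lambda$ by the value of $\lfloor\psi(t_j)/\eta\rfloor$, and call the last checkpoint of each group a \emph{knot}.
There are at most $1+K/\eta$ knots, and $j_\lambda$ is one of them.
Let $\Sl$ be the set of staircases with $\beta_{j_\lambda}\equiv B-1$ and with $\beta_j=\beta_{j-1}$ whenever $j$ is not a knot.
This class does not depend on the workload, and its members have $c_T\le\tau$.

\begin{lemma}[Thinning]\label{lem:thin}
For every workload, some $S^\circ\in\Sl$ has $\ex(S^\circ)\lesssim\eta G$.
\end{lemma}
\begin{proof}
Let $s\le t$ be grid values in one group.
Then $(s+\Lambda)(t+\Lambda\eps_0)\le(1+2\eta)(s+\Lambda\eps_0)(t+\Lambda)$.
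The two products differ by $\Lambda(1-\eps_0)(t-s)$, so $t-s\le4\eta(s+\Lambda\eps_0)(1+t/\Lambda)$.
Since $t\le\tau$, this gives $t\lesssim s+\Lambda$, and substituting back gives
\begin{equation}\label{eq:gap}
t-s\lesssim\eta(s+\Lambda\eps_0)(1+s/\Lambda)\lesssim\eta\,(\Lambda\eps_0+s+s^2/\Lambda).
\end{equation}
The staircase $S=S^\star_{\Lambda/\eta}$ has $\ex(S)\le\eta g$ by~\eqref{eq:cap}.
Let $S^\circ$ use at each checkpoint the thresholds of $S$ at the latest knot so far, and $-1$ before the first knot.
Then $S^\circ\in\Sl$, and $S^\circ\subseteq S$ gives $R(S^\circ)\le R(S)$.
If $S$ stops at $T$, then $S^\circ$ stops by the knot of the group of $T$.
The delay is free when $I_T=0$.
Otherwise $t_T\le c_T$, and by~\eqref{eq:clock} and~\eqref{eq:gap} it costs $O(\eta)(\Lambda\eps_0+c_T+c_T^2/\Lambda)$.
By~\eqref{eq:cap}, the mean of this bound is $O(\eta G)$.
\end{proof}

\subsection{A flow from cost to risk}
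Define the \emph{cost measure} on cells by
\[
\mu(j,b,a)=\E\big[(c_{j+1}-c_j)\one\{b_j=b,\ a_j=a\}\big].
\]
The \emph{critical cell} of a query is $v=(j,b_j,a_j)$ for the index $j$ with $c_j<X\le c_{j+1}$.
If there is no such index, put $v=\bot$, a symbol that belongs to neither $S$ nor $S^c$.
A staircase fails exactly when $X>c_{J-1}$ or $v\in S$.
Hence, as in Proposition~1 of~\cite{zhang2026},
\begin{equation}\label{eq:affine}
W(S)=\E c_0+\lambda P(X>c_{J-1})+\mu(S^c)+\lambda P(v\in S).
\end{equation}
We have no control over the law of $v$.
The next lemma replaces $v$ by a cell whose law is dominated by $\mu/\lambda$, with an error that is small for every near-optimal staircase.

\begin{lemma}[Flow decomposition]\label{lem:flow}
Using auxiliary randomness, one can attach to each query a variable $u$, which is either $\bot$ or a cell with $u\preceq v$, such that:
\begin{enumerate}
\item[(a)] $\lambda P(u=y)\le\mu(y)$ for every cell $y$, and $\lambda P(u\ne\bot)\le g$;
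\item[(b)] $\lambda P(v\in S,\ u\notin S)\le\ex(S)$ for every staircase $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Build a network with a left and a right copy of each cell.
Join the source to the left copy of $y$ with capacity $\mu(y)$, and the right copy of $z$ to the sink with capacity $\lambda P(v=z)$.
Join left $y$ to right $z$ with infinite capacity whenever $y\preceq z$.
Each staircase $S$ defines a cut of capacity $\mu(S^c)+\lambda P(v\in S)$.
Conversely, a finite cut has at least this capacity when $S$ is the up-set generated by the left cells on its source side.
A maximum flow $\pi$ therefore has value
\[
|\pi|=\min_S\big[\mu(S^c)+\lambda P(v\in S)\big]\le g .
\]
Given $v=z$, let $u=y$ with probability $\pi(y,z)/(\lambda P(v=z))$, and let $u=\bot$ in all remaining cases.
The source capacities and $\lambda P(u\ne\bot)=|\pi|$ give (a).
By~\eqref{eq:affine} and (a),
\[
\ex(S)=\mu(S^c)+\lambda P(v\in S)-\lambda P(u\ne\bot)\ge\lambda P(v\in S)-\lambda P(u\in S).
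\]
This is (b), because $u\in S$ implies $v\in S$.
\end{proof}

\section{Fitting a Staircase to a Sample}
We now show that the empirical minimizer over $\Sl$ is nearly optimal among all rules.
The multiplier remains fixed, and the sample $q_1,\dots,q_n$ satisfies, for some $x\ge1$,
\begin{equation}\label{eq:budget}
n\ge\frac{K\ln^{3/2}(1/\eta)+x}{\eps_0\eta^2},\qquad\text{and hence}\qquad\frac{\Lambda}{n}\big(K\ln^{3/2}(1/\eta)+x\big)\le\eta^2G .
\end{equation}

\subsection{Discrepancy in a strip}
We need a version of~\eqref{eq:shor} for points of bounded density and for lower sets of unknown height.
A penalty proportional to the height makes the bound uniform over all heights.

\begin{lemma}[Penalized discrepancy]\label{lem:strip}
Let $\zeta_1,\dots,\zeta_n$ be independent with a common law whose restriction to the strip $[s,s+w)\times[0,\infty)$ has density at most $d$.
For a nonincreasing function $p\ge0$, let $D_p$ be the set of points $(t,y)$ of the strip with $y<p(t)$.
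For $0<\vartheta\le1/2$,
\[
\E\sup_p\Big[\sum_i\sigma_i\one\{\zeta_i\in D_p\}-\vartheta\,ndw\,p(s)\Big]\lesssim\frac{\ln^{3/2}(1/\vartheta)}{\vartheta}.
\]
\end{lemma}
\begin{proof}
For $m\ge2$, let $Z(m)\ge0$ be the supremum of the signed sum over those $p$ with $ndw\,p(s)\le m$.
These sets $D_p$ are lower sets of a rectangle of area $m/(nd)$.
By Jensen's inequality, adding points with independent signs cannot decrease the expected supremum.
A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$.
So $\E Z(m)$ is at most twice its analogue for a Poisson number of points, which form a Poisson process of intensity at most $nd$ on the rectangle.
Add an independent Poisson process that raises the intensity to $nd$ everywhere.
The rectangle now holds a Poisson number of uniform points with mean $m$, and~\eqref{eq:shor} gives $\E Z(m)\lesssim\sqrt m\ln^{3/4}m$.

By Bousquet's inequality, $Z(m)\le2\E Z(m)+\sqrt{2my}+2y$ with probability at least $1-e^{-y}$.
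Hence $\E Z(m)^4\lesssim m^2\ln^3m$.
Put $m_l=2^l\vartheta^{-2}\ln^{3/2}(1/\vartheta)\ge2$ for $l\ge0$.
The supremum in the statement is at most $Z(m_0)+\sum_{l\ge1}(Z(m_l)-\vartheta m_{l-1})_+$.
Since $(z-a)_+\le z^4/a^3$, its mean is at most a constant times
\[
\sqrt{m_0}\ln^{3/4}m_0+\sum_{l\ge1}\frac{\ln^3m_l}{\vartheta^3m_l}\lesssim\frac{\ln^{3/2}(1/\vartheta)}{\vartheta}.\qedhere
\]
\end{proof}

\subsection{One-sided deviations}
The following lemma takes the place of uniform convergence.
A sample may understate the value of a staircase, but only by $O(\eta G)$ plus a small fraction of its excess.

\begin{lemma}[Deviation]\label{lem:dev}
Under~\eqref{eq:budget}, $\ \E\max_{S\in\Sl}\big[W(S)-\hW(S)-\tfrac18\ex(S)\big]\lesssim\eta G$.
\end{lemma}
\begin{proof}
Attach the variable $u$ of Lemma~\ref{lem:flow} to each sample query, independently.
Since $u\in S$ implies $v\in S$,
\begin{equation}\label{eq:four}
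\begin{aligned}
W(S)-\hW(S)={}&(P-\hP)\big[c_0+\lambda\one\{X>c_{J-1}\}+\lambda\one\{u\ne\bot\}\big]+(P-\hP)(c_T-c_0)\\
&+\lambda(\hP-P)\one\{u\in S^c\}+\lambda(P-\hP)\one\{v\in S,\ u\notin S\}.
\end{aligned}
\end{equation}
Let $0<\theta\le1/(4\omega)$.
We bound each of the four terms, for all $S\in\Sl$ at once, by
\begin{equation}\label{eq:goal}
O(\theta)\,\big(\eta G+\ex(S)\big)+Z,\qquad\E Z\le O_\theta(\eta G),
\end{equation}
where $Z$ does not depend on $S$, and only the constant in $O_\theta$ may depend on $\theta$.
Taking $\theta$ small enough in terms of $\omega$ then proves the lemma.

\emph{Two preliminaries.}
Put $\vartheta(t)=\theta\eta(1+t/\Lambda)$, which is at most $1/2$ on $[0,\tau]$.
Let $Q_S(t)=P(T>j,\ I_j=1)$ for $t\in[t_j,t_{j+1})$, with $Q_S=1$ before $t_0$ and $Q_S=0$ from $t_{J-1}$ on.
The event in this definition implies $c_T\ge t_j$, so $Q_S(t)\le P(\omega c_T>t)$ for all $t\ge0$.
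Lemma~\ref{lem:moment} with $s=\tau$ and the bound $C(S)\le g+\ex(S)$ give
\begin{equation}\label{eq:area}
\int_0^\infty\vartheta(t)Q_S(t)\,dt\lesssim\theta\eta\,\E\big[c_T+c_T^2/\Lambda\big]\lesssim\theta\big(\eta G+\ex(S)\big).
\end{equation}
Next, for any finite family of pairs $(h,\phi)$ of bounded functions,
\begin{equation}\label{eq:sym}
\E\max\big[(P-\hP)h-P\phi\big]\le\frac2n\,\E\max\sum_i\Big[\sigma_i\big(h-\tfrac\phi2\big)(q_i)-\tfrac12\phi(q_i)\Big].
\end{equation}
To see this, write the left bracket as $(P-\hP)(h-\phi/2)-\frac12(P+\hP)\phi$.
Replace $P$ by an independent sample using Jensen's inequality, exchange paired sample points at random, and split the maximum between the two samples.

\emph{The first term.}
It does not depend on $S$.
We have $c_0\le\omega$, and both of its events have probability at most $g/\lambda$.
Its mean absolute value is therefore at most $\omega/\sqrt n+2\sqrt{\lambda g/n}\lesssim\eta G$.

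\emph{The cost.}
For $j<j_\lambda$, put
\[
h_{j,a,\beta}=\frac{c_{j+1}-c_j}{\omega(t_{j+1}-t_j)}\one\{a_j=a,\ b_j>\beta\}.
\]
Then $0\le h_{j,a,\beta}\le I_j$ by~\eqref{eq:clock}, and $c_T-c_0=\sum_{j<j_\lambda}\sum_a\omega(t_{j+1}-t_j)h_{j,a,\beta_j(a)}$.
Fix $j$ and $a$, write $\vartheta=\vartheta(t_j)$, and apply~\eqref{eq:sym} to $h=h_{j,a,\beta}$ and $\phi=\vartheta h$ as $\beta$ varies.
Condition on the sample and order it by decreasing $b_j$.
The sums on the right are then partial sums of independent steps $\xi_i$, and $\E e^{\vartheta\xi_i}\le1$ because $h^2\le h$.
By the maximal inequality for supermartingales, their maximum exceeds $y$ with probability at most $e^{-\vartheta y}$.
Thus
\[
\E\max_\beta\big[(P-\hP)h_{j,a,\beta}-\vartheta(t_j)Ph_{j,a,\beta}\big]\le\frac2{n\,\vartheta(t_j)} .
\]
Multiply by $\omega(t_{j+1}-t_j)$ and sum over $j$ and $a$.
Since $\sum_aPh_{j,a,\beta_j(a)}\le Q_S(t_j)$, the penalties total at most $\omega\int\vartheta Q_S$, which~\eqref{eq:area} bounds.
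Since $\vartheta(t_{j+1})\le\omega\vartheta(t_j)$, the right sides total at most a constant times
\[
\frac1n\int_0^\tau\frac{dt}{\vartheta(t)}=\frac{\Lambda\ln(1+\omega/\eta)}{\theta\eta n}=O_\theta(\eta G).
\]

\emph{The matched risk.}
We treat the two flags separately.
For $-1\le b\le B-1$, put
\[
F_j^1(b)=P(I_j=1,\ b_j>b),\qquad F_j^0(b)=P(I_j=1,\ a_j=0,\ b_j>b).
\]
Both are nonincreasing in $j$ and in $b$.
Fix $a$, and assign to the cell $(j,b,a)$ the rectangle $[t_j,t_{j+1})\times[F_j^a(b),F_j^a(b-1))$.
These rectangles are disjoint, and by~\eqref{eq:clock} each has area at least $\mu(j,b,a)/\omega$.
If $u_i$ is a cell with flag $a$, let $\zeta_i$ be a uniform point of its rectangle, and otherwise let $\zeta_i=(-1,-1)$.
By Lemma~\ref{lem:flow}(a), $\zeta_i$ has density at most $\omega/\lambda$ on the positive quadrant.

Let $p_S(t)=F_j^a(\beta_j(a))$ on $[t_j,t_{j+1})$, with $p_S=1$ before $t_0$ and $p_S=0$ from $t_{J-1}$ on.
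This function is nonincreasing and vanishes from $\tau$ on.
Moreover $p_S\le Q_S$, where for $a=1$ we use $\beta_j(0)\le\beta_j(1)$.
The variable $u_i$ is a cell of $S^c$ with flag $a$ exactly when $\zeta_i$ lies in $D_S=\{(t,y):t\ge0,\ 0\le y<p_S(t)\}$.

Put $s_0=0$ and $s_k=2^{k-1}\Lambda\eps_0$ for $k\ge1$.
For each $k$ with $s_k<\tau$, apply Lemma~\ref{lem:strip} on $[s_k,s_{k+1})$ with $d=\omega/\lambda$ and $\vartheta=\vartheta(s_k)$.
Summing over $k$ and using $\sum_k(1+s_k/\Lambda)^{-1}\lesssim K$ gives
\[
\E\max_S\Big[\frac\lambda n\sum_i\sigma_i\one\{\zeta_i\in D_S\}-\Pi(S)\Big]\lesssim\frac{\lambda K\ln^{3/2}(1/(\theta\eta))}{\theta\eta n}=O_\theta(\eta G),
\]
where $\Pi(S)=\omega\sum_k\vartheta(s_k)(s_{k+1}-s_k)p_S(s_k)$.
The summand for $k=0$ is at most $\theta\eta G$.
For $k\ge1$ it is at most $4\int_{s_k/2}^{s_k}\vartheta p_S$.
So $\Pi(S)\lesssim\theta(\eta G+\ex(S))$ by~\eqref{eq:area}.
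By ordinary symmetrization, the mean of $\max_S[\lambda(\hP-P)\one\{\zeta\in D_S\}-2\Pi(S)]$ is at most twice the left side of the last display.
Adding the two flags gives~\eqref{eq:goal}.

\emph{The remaining risk.}
Apply~\eqref{eq:sym} with $h=\one\{v\in S,\ u\notin S\}$ and $\phi=\theta h+\theta\eta\one\{v\in S\}$.
By Lemma~\ref{lem:flow}(b),
\[
\lambda P\phi\le\theta\ex(S)+\theta\eta W(S)\le2\theta\big(\eta G+\ex(S)\big).
\]
Condition on the sample, and let $\xi_i$ be the $i$th summand in~\eqref{eq:sym}.
If $v_i\notin S$, then $\xi_i=0$.
If $h(q_i)=1$, then $\E e^{\theta\xi_i}\le\exp(\theta^2/2-\theta^2(1+\eta)/2)$.
In the last case $\E e^{\theta\xi_i}\le\exp(\theta^4\eta^2/8-\theta^2\eta/2)$.
So $\E e^{\theta\xi_i}\le e^{-2\kappa}$ whenever $v_i\in S$, where $\kappa=\theta^2\eta/8$.

Start a new block of checkpoints at each knot, and call the cells with a given block and flag a \emph{column}.
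There are $m\lesssim K/\eta$ columns, and a member of $\Sl$ has a single threshold in each.
Let $k_l$ count the points among $u_1,v_1,\dots,u_n,v_n$ that lie in $S$ and in column $l$.
The vector $k$ determines which of these points lie in $S$, and $\sum_lk_l\le2\,|\{i:v_i\in S\}|$.
Therefore
\[
\E\max_S\sum_i\xi_i\le\frac1\theta\ln\sum_{k\in\mathbb Z_{\ge0}^m}e^{-\kappa\sum_lk_l}\le\frac m\theta\ln\frac2\kappa .
\]
After multiplication by $2\lambda/n$, this is $O_\theta(\eta G)$ by~\eqref{eq:budget}.
All four terms of~\eqref{eq:four} thus satisfy~\eqref{eq:goal}.
\end{proof}

\subsection{The empirical minimizer}
Lemma~\ref{lem:moment} turns the bound in expectation into one with high probability.
The result controls both the fitted staircase and the empirical optimum $\hat g$ over the whole class.

\begin{proposition}[Accuracy at one multiplier]\label{prop:fit}
Assume~\eqref{eq:budget}, and let $\hat S$ minimize $\hW$ over $\Sl$.
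With probability at least $1-2e^{-x}$,
\[
\ex(\hat S)\lesssim\eta G\qquad\text{and}\qquad|\hat g-g|\lesssim\eta G .
\]
\end{proposition}
\begin{proof}
Put $r=A\eta G$, where $A\ge1$ is a large constant that depends only on $\omega$.
Let $\mathcal F$ be the set of mixtures $f$ of members of $\Sl$ with $\ex(f)\le r$.
On $\mathcal F$ we have $0\le Y_f\le2\tau$, and $PY_f^2\lesssim A\Lambda G$ by Lemma~\ref{lem:moment}.
The expression in Lemma~\ref{lem:dev} is affine in the mixture, so $\E\sup_{\mathcal F}(W-\hW)\le r/8+O(\eta G)$.
By Bousquet's inequality and~\eqref{eq:budget}, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:local}
\sup_{\mathcal F}\,(W-\hW)\le r/4+O(\sqrt A\,\eta G)\le r/2 .
\end{equation}
The staircase $S^\circ$ of Lemma~\ref{lem:thin} has $\ex(S^\circ)\lesssim\eta G$ and $PY_{S^\circ}^2\lesssim\Lambda G$.
So it lies in $\mathcal F$, and by Bernstein's inequality $\hW(S^\circ)\le g+O(\eta G)<g+r/2$ with probability at least $1-e^{-x}$.

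Suppose both events hold.
If $\ex(\hat S)>r$, some mixture $f$ of $\hat S$ and $S^\circ$ has $\ex(f)=r$ and $\hW(f)\le\hW(S^\circ)<g+r/2$, contrary to~\eqref{eq:local}.
Hence $\hat S\in\mathcal F$ and $g-r/2\le\hW(\hat S)\le g+r/2$.
In particular $\hat g\le g+r/2$.
Finally, Lemma~\ref{lem:thin} applied to the workload $\hP$ gives $\hW(\hat S)\le\hat g+O(\eta)(\hat g+\lambda\eps_0)$, so $\hat g\ge g-O(\eta G)$.
\end{proof}

\section{The Certificate and Its Gap}
Proposition~\ref{prop:fit} concerns one multiplier and a large sample.
This section builds from it a certificate that covers every risk level and stays valid on small samples, and then shows that its sample size cannot be improved.

\subsection{A lower bound that does not involve the horizon}
Theorem~4 of~\cite{zhang2026} bounds $g(\lambda)$ through a convex program and a range term in $H$.
Since an optimal staircase has a small second moment, a closed formula without $H$ is also valid.

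\begin{theorem}[Horizon-free lower bound]\label{thm:lower}
For every workload, $n\ge1$, $\lambda>0$ and $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:ell}
g(\lambda)\ \ge\ \ell_\lambda=\Big(\sqrt{\hat g(\lambda)}-3\sqrt{\omega(1+\lambda)x/n}\Big)_+^2 .
\end{equation}
\end{theorem}
\begin{proof}
Put $y=\omega\Lambda x/n$ and $s=\Lambda(1+\sqrt{g/y})$, and let $Y=Y_{S^\star_s}$.
By~\eqref{eq:cap}, we have $0\le Y\le2\omega s$ and $PY\le g+\lambda g/s\le g+\sqrt{gy}$.
Also $\lambda R(S^\star_s)\le g$, so $PY^2\le4\omega\Lambda g+2\lambda g\le5\omega\Lambda g$.
Bernstein's inequality gives, with the stated probability,
\[
\hat g\le\hP Y\le g+\sqrt{gy}+\sqrt{10gy}+\tfrac23\big(y+\sqrt{gy}\big)\le\big(\sqrt g+3\sqrt y\big)^2.\qedhere
\]
\end{proof}

\subsection{The guarantee along the whole frontier}
Let $\Gamma$ consist of the multipliers $\eta(1+\eta)^i$, $i\ge0$, up to the first one $\lambda_{\max}$ that is at least $H/(\eta\eps_0)$.
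A union bound over $\Gamma$ would bring back $H$, so a pilot sample first selects a subset.
For every workload, the function
\[
\rho(\lambda)=G(\lambda)/\lambda=\min_f\big[C(f)/\lambda+R(f)\big]+\eps_0
\]
is nonincreasing.
On $\Gamma$ it lies in $[\eps_0,2\omega/\eta]$, because stopping at once gives $g\le\omega+\lambda$.
Group $\Gamma$ by the value of $\lfloor\eta^{-1}\ln\rho(\lambda)\rfloor$.
The \emph{skeleton} of the workload consists of the first and last multiplier of each group.
It contains both ends of $\Gamma$, and its size is at most
\[
M=4+\frac2\eta\ln\frac{2\omega}{\eta\eps_0}.
\]

\begin{algorithm}[ht]
\caption{Certificate for all risk levels}\label{alg}
\begin{algorithmic}[1]
\Require parameters $\eps_0,\eta,\delta$, and independent samples PIL, SEL and CAL of $n\ge2$ labeled queries each
\State Put $x=\ln(13M/\delta)$, and let $\widehat\Gamma$ be the skeleton of the empirical workload of PIL.
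\For{$\lambda\in\widehat\Gamma$}
\State On SEL, compute $\ell_\lambda$ by~\eqref{eq:ell} and a minimizer $\hat S_\lambda$ of $\hW$ over $\Sl$.
\State On CAL, compute by~\eqref{eq:eb} upper bounds $\bar C_\lambda$ and $\bar R_\lambda$ on the cost and risk of $\hat S_\lambda$, with ranges $\tau$ and $1$.
\EndFor
\State Let $L(\eps)=\max\{0,\max_{\lambda\in\widehat\Gamma}(\ell_\lambda-\lambda\eps)\}$, replaced by $\infty$ if it exceeds $H$.
\State Let $U(\eps)$ be the minimum of $\sum w_\lambda\bar C_\lambda$ over probability vectors $w$ on $\widehat\Gamma$ with $\sum w_\lambda\bar R_\lambda\le\eps$.
\State Let $\hat f_\eps$ mix the staircases $\hat S_\lambda$ with the minimizing weights.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the procedure.
Each value $\hat g(\lambda)$ takes one run of the dynamic program of~\cite[Algorithm~1]{zhang2026}, which uses $O(JB^2)$ operations.
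The same program finds $\hat S_\lambda$ once the coefficients in each block of checkpoints have been added up.
The total work is polynomial in $n$, $J$, $B$, $1/\eta$ and $\ln(H/\eps_0)$.
A basic solution of the last linear program mixes at most two staircases.

\begin{theorem}[Main theorem]\label{thm:main}
There are constants $A_1,A_2$ that depend only on $\omega$ and have the following property.
Let $\eps_0,\gamma,\delta\in(0,1/2]$, and run Algorithm~\ref{alg} with $\eta=\gamma/A_1$ on any workload.
With probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] the certificate is valid, and
\item[(b)] if $n\ge A_2\,n^\star(\eps_0,\gamma,\delta)$, it is $\gamma$-tight above $\eps_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Validity.}
The multipliers are fixed given PIL, and the staircases are fixed given PIL and SEL.
By Theorem~\ref{thm:lower} and~\eqref{eq:eb}, all bounds $\ell_\lambda$, $\bar C_\lambda$ and $\bar R_\lambda$ hold except with probability $5Me^{-x}$.
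Weak duality and the affinity of cost and risk then give (a).
The value $\infty$ for $L$ is correct because a finite optimum is at most $H$.

For (b), note that $x\lesssim\ln(1/\delta)+K\ln^{3/2}(1/\eta)$.
So~\eqref{eq:budget} holds if $A_2$ is large enough in terms of $A_1$.
The implied constants in the rest of the proof do not depend on $A_1$, which we take large.

\emph{The pilot.}
Apply Proposition~\ref{prop:fit} to PIL at each multiplier in the skeleton of $P$, which is a nonrandom set.
Except with probability $2Me^{-x}$, the empirical function $\hat\rho$ equals $(1+O(\eta))\rho$ there.
Every member of $\Gamma$ lies between two such multipliers whose values of $\rho$ differ by a factor of at most $e^\eta$.
Both $\rho$ and $\hat\rho$ are nonincreasing, so $\hat\rho=(1+O(\eta))\rho$ on all of $\Gamma$.
It follows that consecutive members $\lambda^-<\lambda^+$ of $\widehat\Gamma$ satisfy
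\begin{equation}\label{eq:dense}
\rho(\lambda^-)\le(1+O(\eta))\,\rho(\lambda^+).
\end{equation}
Indeed, either they lie in one group of $\hat\rho$, or $\lambda^+=(1+\eta)\lambda^-$.
In the second case~\eqref{eq:dense} holds because $G$ is nondecreasing.

\emph{The selected multipliers.}
Apply Proposition~\ref{prop:fit} to SEL at each $\lambda\in\widehat\Gamma$, which fails with probability at most $2Me^{-x}$.
Then $\ell_\lambda\ge\hat g-6\sqrt{\hat g\,\omega\Lambda x/n}\ge g-O(\eta G)$ and $\ex(\hat S_\lambda)\lesssim\eta G$.
By Lemma~\ref{lem:moment}, $\hat S_\lambda$ has $\E c_T^2\lesssim\Lambda G$.

For $0\le h\le b$, apply Bernstein's inequality to $h$ and $h^2$ and use $\hat v\le2\hP h^2$.
Except with probability $2e^{-x}$, the right side of~\eqref{eq:eb} is then at most $Ph+O(\sqrt{xPh^2/n}+bx/n)$.
We use this on CAL for the cost and the failure indicator of each $\hat S_\lambda$, which fails with probability at most $4Me^{-x}$.
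By~\eqref{eq:budget}, $\bar C_\lambda+\lambda\bar R_\lambda\le g+O(\eta G)$.
Dividing by $\lambda$, we obtain for all $\lambda\in\widehat\Gamma$
\begin{equation}\label{eq:both}
\bar C_\lambda/\lambda+\bar R_\lambda+\eps_0\le(1+O(\eta))\rho(\lambda),\qquad\ell_\lambda/\lambda+\eps_0\ge(1-O(\eta))\rho(\lambda).
\end{equation}
The failure probabilities add up to at most $13Me^{-x}=\delta$.

\emph{All multipliers.}
Fix $\eps\in[\eps_0,1]$ and put $\bar g(\lambda)=\min_{\lambda'\in\widehat\Gamma}(\bar C_{\lambda'}+\lambda\bar R_{\lambda'})$.
Linear programming duality gives $U(\eps)=\sup_{\lambda\ge0}[\bar g(\lambda)-\lambda\eps]$, also when $U(\eps)=\infty$.
For $\eta\le\lambda\le\lambda_{\max}$, take consecutive members $\lambda^-\le\lambda\le\lambda^+$ of $\widehat\Gamma$.
For $\lambda>\lambda_{\max}$, take $\lambda^-=\lambda^+=\lambda_{\max}$.
The function $\bar g(\lambda)/\lambda$ is nonincreasing.
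So~\eqref{eq:dense} and~\eqref{eq:both} give $\bar g(\lambda)/\lambda+\eps_0\le(1+\kappa)(\ell_{\lambda^+}/\lambda^++\eps_0)$ for a common $\kappa$ with $\eta\le\kappa\lesssim\eta$.
Choose $A_1$ so that $\kappa\le\gamma/3$.
Since $\eps_0\le\eps$,
\begin{equation}\label{eq:final}
\bar g(\lambda)-\lambda\eps\le(1+\kappa)\,\frac{\lambda}{\lambda^+}\,\big[\ell_{\lambda^+}-\lambda^+(1-2\kappa)\eps\big].
\end{equation}

Let $L'=L((1-\gamma)\eps)$, which we may assume finite.
For $\eta\le\lambda\le\lambda_{\max}$, the right side of~\eqref{eq:final} is at most $(1+\kappa)L'$.
For $\lambda>\lambda_{\max}$ the bracket is not positive, since otherwise $\ell_{\lambda^+}-\lambda^+(1-\gamma)\eps>\lambda_{\max}\kappa\eps\ge H$ and $L'=\infty$.
For $\lambda<\eta$ we have $\bar g(\lambda)-\lambda\eps\le\bar g(\eta)-\eta\eps+\eta$.
Hence $U(\eps)\le(1+\kappa)L'+\eta$.
Since $U(\eps)\ge1$, we conclude that $U(\eps)\le\frac{1+\kappa}{1-\kappa}L'\le(1+\gamma)L'$.
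\end{proof}

The bound reported in~\cite{zhang2026} compares $U$ and $L$ at one risk level.
Its size must involve the slope of the frontier, by Proposition~2 of that paper.
Convexity gives the following guarantee in advance.

\begin{corollary}[Ratio at a common risk level]\label{cor:ratio}
Let a certificate be valid and $\gamma$-tight above $\eps_0$.
If $\eps\in[\eps_0,1/2]$ and $\OPT(\eps/2)\le\alpha\,\OPT(\eps)<\infty$ with $1\le\alpha\le1/(8\gamma)$, then
\[
R(\hat f_\eps)\le\eps\qquad\text{and}\qquad\frac{C(\hat f_\eps)}{\OPT(\eps)}\le\frac{U(\eps)}{L(\eps)}\le e^{10\alpha\gamma}.
\]
\end{corollary}
\begin{proof}
Put $\eps'=\eps/(1-\gamma)\le(1+2\gamma)\eps$.
Validity and tightness give $U(\eps)\le(1+\gamma)\OPT((1-\gamma)\eps)$ and $(1+\gamma)L(\eps)\ge U(\eps')\ge\OPT(\eps')$.
By convexity,
\[
\OPT((1-\gamma)\eps)\le\big(1+2\gamma(\alpha-1)\big)\OPT(\eps),\qquad\OPT(\eps')\ge\big(1-4\gamma(\alpha-1)\big)\OPT(\eps).
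\]
Divide, and use $1/(1-y)\le e^{2y}$ for $0\le y\le1/2$.
\end{proof}

\subsection{Necessity of the sample size}
The next theorem matches Theorem~\ref{thm:main}.
Its workloads satisfy the slope condition with $\alpha=2$, so it matches Corollary~\ref{cor:ratio} as well.
The construction places an independent matching problem at each of about $\log_2(1/\eps)$ time scales.

\begin{theorem}[Matching lower bound]\label{thm:necessary}
There are absolute constants $\kappa_0,\gamma_0>0$ such that the following holds for $\eps,\delta\in(0,1/8]$ and $\gamma\in(0,\gamma_0]$.
Suppose that, on every workload with $\omega=2$ and $\OPT(0)\le2\,\OPT(\eps)<\infty$, a possibly randomized procedure reads $n$ labeled queries and returns with probability at least $1-\delta$ a monotone rule $\hat f$ with
\begin{equation}\label{eq:success}
R(\hat f)\le\eps,\qquad C(\hat f)\le(1+\gamma)\,\OPT\big((1-\gamma)\eps\big).
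\end{equation}
Then $n\ge\kappa_0\,n^\star(\eps,\gamma,\delta)$.
\end{theorem}
\begin{proof}
It suffices to prove the bound for each of the two terms of $n^\star$.
All our workloads have $\Delta=0$, $c_j=t_j=j+1$, flag $1$, and a bucket that stays constant during the search.

\emph{The term in $\delta$.}
Take $J=2$ and $B=1$, with $X=2$ with probability $p$ and $X=1$ otherwise.
A rule that stops early with probability $y$ has cost $2-y$ and risk $py$.
For $p=2\eps$, \eqref{eq:success} forces $y\ge(1-5\gamma)/2$.
For $p'=2\eps(1+10\gamma)$, it forces $y\le1/(2+20\gamma)$.
These ranges are disjoint when $\gamma<1/10$, so the procedure tests $p$ against $p'$ with both errors at most $\delta$.
The Kullback-Leibler divergence per query is at most $(p-p')^2/(p'(1-p'))\le400\eps\gamma^2$.
The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is the divergence between the samples~\cite{tsybakov2009}.
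Hence $400\eps\gamma^2n\ge\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$.

\emph{Parameters for the main term.}
Let $A$ be a large absolute integer, and put $\eps_0=\eps$ and $\eta=A\gamma$.
Define
\[
n_1=\Big\lceil\frac{K\ln^{3/2}(1/\eta)+6}{\eps\eta^2}\Big\rceil,\quad N=An_1,\quad k_0=\Big\lfloor\log_2\frac1{4\eps}\Big\rfloor,\quad r=\frac{2\eps N}{k_0},\quad m=\lceil\sqrt r\,\rceil,\quad\chi=\frac{\eps\ln^{3/4}r}{\sqrt r}.
\]
We show that $n\le n_1$ is impossible, which proves the claim.
Below, $o(\cdot)$ refers to $\gamma\to0$ with $A$ fixed and is uniform in $\eps$, and all other implied constants are absolute.
Since $k_0=\Theta(K)$, we have $r=\Theta(A\eta^{-2}\ln^{3/2}(1/\eta))$.
Hence, for small $\gamma$,
\begin{equation}\label{eq:chi}
\chi\gtrsim\sqrt A\,\gamma\eps,\qquad\sqrt{\eps/N}=o(\chi),\qquad\chi=o(\eps).
\end{equation}

\emph{A workload with many optimal rules.}
Put $d_k=2^km$, $J=d_{k_0}$ and $B=k_0m$.
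Under $P$, a query belongs to \emph{tier} $k\in\{1,\dots,k_0\}$ with probability $\pi_k$ proportional to $2^{-k}$.
Its bucket is then uniform on $\{(k-1)m,\dots,km-1\}$.
Define $\lambda$ by $\sum_k\pi_kd_k=4\eps\lambda$, so that $\lambda\ge m/(4\eps)\ge d_{k_0}$.
Independently of the bucket, $X$ takes each integer value in $(d_k/2,d_k]$ with probability $1/\lambda$, in which case the query is \emph{hard}.
Otherwise $X=d_k/2$.
The hard queries of each tier have total probability $2\eps/k_0$.

Stopping a query of tier $k$ after $t$ visits has conditional value $t+\lambda P(X>t\mid k)$.
This equals $d_k$ for $t\in[d_k/2,d_k]$ and is larger elsewhere.
Hence $g(\lambda)=4\eps\lambda$, and the minimum is attained by every \emph{window staircase}, that is, every staircase that stops each tier within its interval $[d_k/2,d_k]$.
A window staircase is given by an arbitrary nondecreasing map from buckets to stopping times in each tier, and the tiers do not constrain one another.

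Draw $N$ independent queries from $P$, and let $P_N$ be their empirical workload.
We run the procedure on $P_N$, and a subscript $N$ marks quantities under $P_N$.

\emph{The workload $P_N$ has a cheap rule.}
For $s$ uniform points in the unit square, let $\#D$ count those in $D$, let $|D|$ be its area, and put $\Psi(s)=\E\sup_D(s|D|-\#D)\ge0$ over lower sets.
Taking the complement and turning the square by $180^\circ$ maps lower sets to lower sets, so also $\Psi(s)=\E\sup_D(\#D-s|D|)$.
By Jensen's inequality, $\Psi$ is nondecreasing.
Splitting the points in~\eqref{eq:shor} by sign then gives $\Phi(s)\le2\Psi(s)+\sqrt s$.
Thus $\Psi(s)\gtrsim\sqrt s\ln^{3/4}s$ for large $s$.

Let $Z=N\max_S(R(S)-R_N(S))$ over window staircases.
Tier $k$ holds a binomial number $r_k$ of hard queries, with mean $r$.
Add independent uniform offsets from $[0,1)$ to their buckets and to their values $d_k-X$, and rescale.
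This gives $r_k$ uniform points of the unit square.
Every lower set made of squares of the $m\times m$ grid is the failure set in this tier of some window staircase.
Any lower set contains one of this form whose area is smaller by at most $2/m$.
Queries that are not hard never fail.
Consequently
\[
\E Z\ge\sum_k\E\big[\Psi(r_k)-2r_k/m-|r_k-r|\big]\gtrsim k_0\sqrt r\ln^{3/4}r=2N\chi .
\]
Replacing one query changes $Z$ by at most $1$, and only if the old or the new query is hard.
The Efron-Stein inequality~\cite{boucheron2013} therefore gives $\operatorname{Var}(Z/N)\le2\eps/N$.

On tier $k$, the cost of a window staircase is a sum of $d_k$ indicators taken from one nested family of events of probability at most $\pi_k$.
Symmetrization and Doob's inequality bound the expected maximal deviation over this family by $O(\sqrt{\pi_k/N})$.
Since $\pi_kd_k^2/\lambda^2\le4\eps\,2^{k-k_0}$, summing over the tiers gives $\E\max_S|C_N(S)-C(S)|/\lambda\lesssim\sqrt{\eps/N}$.

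By~\eqref{eq:chi} and the inequalities of Markov and Chebyshev, the following three statements hold together with probability at least $0.97$, for an absolute constant $\kappa_1>0$.
Some window staircase $S^\dagger$ has $R_N(S^\dagger)\le R(S^\dagger)-\kappa_1\chi$.
All window staircases have $|C_N-C|/\lambda=o(\chi)$.
The fraction $p_N$ of hard queries is $2\eps+o(\chi)$.

The latest and the earliest window staircase have risks $0$ and $p_N$ under $P_N$, and both have $W_N/\lambda=4\eps+o(\chi)$.
Give weight $1/4$ to $S^\dagger$ and divide the rest between these two.
This attains every risk in $[p_N/4,3p_N/4]$, and in particular $(1-\gamma)\eps$.
Therefore
\begin{equation}\label{eq:cheap}
\OPT_N\big((1-\gamma)\eps\big)/\lambda\le(3+\gamma)\eps-\kappa_1\chi/5 .
\end{equation}
The latest window staircase also gives $\OPT_N(0)/\lambda\le4\eps+o(\eps)$.
By weak duality and Proposition~\ref{prop:fit} with $x=6$, $\OPT_N(\eps)/\lambda\ge3\eps-o(\eps)$ with probability at least $0.99$.
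So $P_N$ satisfies the condition in the theorem.

\emph{The procedure does not find such a rule.}
A sample from $P_N$ is obtained by drawing $n\le n_1$ indices, independently of the $N$ queries.
Extend them to a set $\mathcal I$ of exactly $n_1=N/A$ indices, again without looking at the queries.
By Proposition~\ref{prop:fit}, with probability at least $0.99$, every rule $f$ has an average of $Y_f/\lambda$ over $\mathcal I$ of at least $4\eps-O(\eta\eps)$.

The queries outside $\mathcal I$, at least $N/2$ of them, are independent of $\hat f$.
On each, $Y_{\hat f}/\lambda\in[0,2]$ has conditional mean $y\ge4\eps$ and variance at most $2y$.
By Chebyshev's inequality, with probability at least $0.99$ their average is at least $y-20\sqrt{y/N}$.
This expression increases in $y$ for $y\ge100/N$, and $\eps N$ is large, so it is at least $4\eps-40\sqrt{\eps/N}$.
The set $\mathcal I$ has weight $1/A$ and $\eta/A=\gamma$, so
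\[
W_N(\hat f)/\lambda\ge4\eps-O(\gamma\eps)-o(\chi).
\]
On the other hand, \eqref{eq:success} and~\eqref{eq:cheap} would give $W_N(\hat f)/\lambda\le4\eps+5\gamma\eps-\kappa_1\chi/5$.
By~\eqref{eq:chi}, the two bounds are incompatible if we choose $A$ large and then $\gamma_0$ small.
So, with probability at least $0.9$, the workload $P_N$ satisfies the condition and the procedure violates~\eqref{eq:success} on it.
By averaging, the procedure fails with probability at least $0.9>\delta$ on some fixed such workload.
\end{proof}

For fixed $\delta\le1/8$, bounded $\omega$ and $\alpha=2$, the results together determine the best ratio that can be promised from $n$ queries.
Once $n\eps/\ln(1/\eps)$ is large, it is
\[
\frac{U(\eps)}{L(\eps)}=1+\Theta\bigg(\sqrt{\frac{\ln(1/\eps)}{n\eps}}\ \ln^{3/4}\frac{n\eps}{\ln(1/\eps)}\bigg).
\]

\subsection{Why thinning is needed}
CaST~\cite{zhang2026} tests a sequence of candidates on a calibration sample.
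The first waits for the last checkpoint, and the others are maximal minimizers of $\hW$ on SEL over all staircases.
The test returns a candidate of risk above $\eps$ with probability at most $\delta$~\cite[Theorem~3]{zhang2026}.
The following example shows that no analysis of CaST could give Theorem~\ref{thm:main}.

\begin{proposition}[Overfitting without thinning]\label{prop:cast}
Let $0<\eps\le1/4$ and $J\ge B\ge2$.
There is a workload with $\omega=2$ and $\OPT(0)\le B$ on which the following holds.
If SEL has at most $(B-1)/(80\eps)$ queries, then with probability at least $0.9-\delta$, CaST returns no rule or a rule of cost $J$, whatever its multipliers and its other sample sizes.
\end{proposition}
\begin{proof}
Take $\Delta=0$, $c_j=t_j=j+1$, flag $1$ and a constant bucket $b$, with $X=b+1$.
Let $b=0$ with probability $1-4\eps$, and let $b$ be uniform on $\{1,\dots,B-1\}$ otherwise.
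The staircase $S_0$ that stops bucket $b$ after $b+1$ visits never fails and costs at most $B$.

Replacing a staircase by its union with $S_0$ adds no failure and no cost.
A maximal minimizer therefore stops every bucket $b$ after at most $b+1$ visits.
If a bucket $b\ge1$ is absent from SEL, stopping it together with bucket $b-1$ does not change $\hW$.
By maximality it then stops after at most $b$ visits, and it always fails.

The expected number of SEL queries with $b\ge1$ is at most $(B-1)/20$.
By Markov's inequality, more than half of these buckets are absent with probability at least $0.9$.
Every candidate except the first then has risk above $2\eps$.
\end{proof}

The ratio $J/B$ is arbitrary.
On the same workload, Algorithm~\ref{alg} returns a rule of risk at most $\eps$ and cost at most $(1+\gamma)B$ from a sample whose size depends on neither $J$ nor $B$.

\section{Conclusion}
Finding and certifying a near-optimal monotone stopping rule takes $\Theta(n^\star(\eps,\gamma,\delta))$ labeled queries in the worst case.
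This budget suffices for any number of checkpoints, any resolution of the score and any horizon, although the empirical risks of the class do not converge uniformly within it.
As in~\cite{zhang2026}, the benchmark is the declared monotone class, and the queries must be independent draws from one distribution.
Our lower bound applies to procedures that return a rule of that class.
It does not cover rules outside the class or the task of bounding the optimum alone, and we have not determined the best dependence on $\omega$.

\end{document}
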